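# Auditing LLM APIs on a Reference Budget with a Bracketing Rank Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-based audit sends each prompt to an LLM API once and ranks the response among samples from a trusted reference model. Its quality is measured by the power AUC, the detection power averaged over the fraction of traffic given to a substitute model. We ask for the best AUC attainable with $n$ API calls and $m$ reference samples per prompt on average, drawn in $R$ adaptive rounds. For every substitute with a monotone rank density, we determine the optimal value of $1-\mathrm{AUC}$ up to constants that depend only on the significance level. Matching an unlimited reference budget takes order $n$ samples per prompt in one round, $\sqrt n$ in two rounds, and $\ln n$ with unrestricted rounds. For Gaussian score shifts we obtain an exact detection boundary for each $R$, whose limit is the Ingster–Donoho–Jin boundary. One explicit test comes within a factor $O(\sqrt{\ln n\,\ln\ln n})$ of the optimum for all monotone substitutes at once. This factor is unavoidable for every fixed $R\ge2$ when $m\le n^\gamma$ with $\gamma<1/R$.

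## 1 Introduction

A customer of an LLM API cannot see which model answers, and a provider can save money by sending part of its traffic to a cheaper one. The Rank-based Uniformity Test (RUT) of Zhu et al. (2026) looks for such substitution using ordinary prompts, each sent once. It ranks each API response among $m$ reference responses and applies the Cramér–von Mises test to the ranks. Its authors evaluate it by the area under the curve of power against substitution rate.

Two features of that evaluation deserve attention. First, 99% of the generated responses are reference samples. Second, five of the six jailbreak experiments give an AUC between 0.888 and 0.895, although the models and attacks differ. This suggests a ceiling set by the audit itself. We therefore ask: *what is the best AUC that a given reference budget can buy?*

The answer depends on how many times the auditor can inspect its samples before drawing more. Once a response has one reference score below it and one above it, we call it *bracketed*. We show that, against monotone substitutes, abandoning bracketed responses loses only a constant factor. Each additional round moves more of the budget to the responses that still look extreme (Table 1).

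**Table 1.** Orders of magnitude. A blatant substitute outranks every reference sample. The last column applies while $m$ is below the value in the middle column.

| Design | $m$ needed to match an unlimited budget | $1-\mathrm{AUC}$, blatant substitute |
|---|---|---|
| RUT | no $m$ suffices | at least $n^{-1/2}$ |
| Best with 1 round | $n$ | $(nm)^{-1/2}$ |
| Best with 2 rounds | $\sqrt n$ | $(nm)^{-2/3}$ |
| Best with fixed $R$ | $n^{1/R}$ | $(nm)^{-R/(R+1)}$ |
| Best with unrestricted rounds | $\ln n$ | $\ln n/(nm)$ |

Our contributions are the following.

1. **The optimal AUC for each substitute.** We give one formula, with matching upper and lower bounds, for all $n$, $m$, $R$ and all monotone substitutes (Theorem 5.1).
2. **A test for unknown substitutes.** The bracketing test has finite-sample validity for any score. We bound its loss against an informed auditor and prove a matching lower bound (Theorems 5.2 and 5.3).
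3. **A detection boundary for each number of rounds.** We extend the classical sparse-mixture boundary to ranks that must be estimated by simulation (Corollary 5.6).

## 2 Related Work

**Auditing LLM APIs.** Gao et al. (2025) pose model equality testing, and Cai et al. (2025) study randomized substitution. The closest auditing theory is that of IRIS (Zhang et al., 2026). Given calibrated tail probabilities, it separates a regime needing $1/q$ queries from one needing $1/q^2$, where $q$ is the substitution rate. API-TAIL (Mei et al., 2026) counts extreme likelihood scores and avoids per-prompt reference samples by using logits and simulated calibration. We charge for the reference samples and optimize over all ways of allocating them.

**Sparse mixtures.** Ingster (1997) and Donoho and Jin (2004) found the Gaussian detection boundary, and Cai and Wu (2014) treat general mixtures. These results assume a known null distribution, which corresponds here to $m=\infty$. We use the truncated second-moment method from this literature.

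**Adaptive Monte Carlo and coin problems.** Stopping at the first exceedance is due to Besag and Clifford (1991), and bracketing is a two-sided, batched form of their rule. Zhang et al. (2019) and Fischer et al. (2024) allocate Monte Carlo samples in multiple testing, where the goal is to identify individual discoveries. Related sampling problems include infinitely many arms (Berry et al., 1997), distilled sensing (Haupt et al., 2011), and mixtures of coins (Jamieson et al., 2016; Lee and Valiant, 2021). Our reduction to one prompt at a time follows an idea used by Lee and Valiant. Geometric batch sizes are standard in batched bandits (Perchet et al., 2016). To our knowledge, the trade-off between detectable contamination, Monte Carlo budget and rounds has not been determined before.

## 3 Problem Formulation

**Ranks.** Fix a score function, such as log-rank, and draw $n$ prompts independently. Break ties by attaching an independent uniform label to every response. Let $r_i$ be the probability that a fresh reference response to prompt $i$ falls below the API response. This is the ideal randomized rank of RUT, and for an honest provider its law is $U=\mathrm{Uniform}[0,1]$.

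The auditor does not observe $r_i$. Each reference sample yields a bit, equal to 1 if the sample falls below the API response. Given $r_i$, these bits are independent $\mathrm{Bernoulli}(r_i)$. The order of the reference samples on either side of the API response is uniformly random, so the bits carry all the information in the within-prompt ordering.

**Provider.** Let $G$ be the law of the rank when the substitute answers. At substitution rate $q$, the ranks are independent with law $(1-q)U+qG$. We write $P_q$ for the resulting law of the audit. We call $G$ *monotone* if it consists of a nondecreasing density and possibly an atom at 1, or is the mirror image of such a law. This is the monotone likelihood ratio condition, and Section 5.5 gives examples.

**Auditor.** An *$(n,m,R)$-auditor*, with $m\ge1$ and $R\in\{1,2,\dots,\infty\}$, works in at most $R$ rounds. In each round it chooses how many more bits to draw for each prompt, using a random seed and all earlier bits. It never draws more than $nm$ bits in total, and it rejects an honest provider with probability at most $\alpha$. RUT's sampling design has $R=1$.

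**Objective.** The *loss* of an auditor $A$ and the optimal loss are
$$
\ell(A,G)=1-\mathrm{AUC}=\int_0^1P_q(A\text{ accepts})\,dq,\qquad \ell^*_{n,m,R}(G)=\inf_A\ell(A,G).
$$
The infimum is over $(n,m,R)$-auditors, which may be tailored to $G$.

We fix $\alpha\in(0,0.1]$ and take $n$ larger than a constant depending on $\alpha$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $\alpha$.

## 4 Method

### 4.1 Bracketing

**Sampling rule.** To *bracket a prompt to depth $t$*, put $J=\min\{R,\lceil\ln(t+1)\rceil\}$. In round $j\le J$, bring its number of bits up to $\lceil t^{j/J}\rceil$, unless both a 0 and a 1 have already appeared. This reveals, for every $s\le t$, whether its first $s$ bits are all 1 and whether they are all 0.

**Test signal.** Under $P_q$ these two events have probabilities $\frac1{s+1}+q\delta_s^+$ and $\frac1{s+1}+q\delta_s^-$, where
$$
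\delta_s^+=\mathbb E_G\,r^s-\tfrac1{s+1},\qquad \delta_s^-=\mathbb E_G(1-r)^s-\tfrac1{s+1}.
$$
We measure the signal up to depth $t$ by
$$
e_s=(\delta_s^+)^2+(\delta_s^-)^2,\qquad D_t^2=\sum_{s=1}^te_s .
$$

**Cost of depth.** Lemma A.2 shows that the cost of depth $t$ is of order
$$
\Lambda_R(t)=R\big((t+1)^{1/R}-1\big),\qquad \Lambda_\infty(t)=\ln(t+1).
$$
The number of prompts affordable at depth $t$, and the largest useful depth, are
$$
k(t)=n\min\{1,\,m/\Lambda_R(t)\},\qquad M=\max\{t\in\mathbb N:\ t\le k(t)\}.
$$

### 4.2 The Bracketing Test

An auditor that does not know $G$ must spread its budget over depths. Consider the $L=\lfloor\log_2M\rfloor+1$ depths $t_j=2^j\le M$. Put $t_j$ in *level* $a\ge0$ if $n2^{-a-1}<k(t_j)\le n2^{-a}$, and let $h_a$ be the number of depths in level $a$. Let $c_0=c_0(\alpha)$ be a small constant.

**Full test procedure.**

1. For each nonempty level $a$, bracket the first $\lfloor c_0n2^{-a}h_a/L\rfloor$ prompts to the largest depth in that level. Also bracket the first $\lfloor c_0k(M)\rfloor$ prompts to depth $M$. Run these jobs in parallel on shared bits.
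2. If the next round would exceed the budget $nm$, stop and reject.
3. For $t_j$ in level $a$, put $n_j=\lfloor c_0\max\{n2^{-a}h_a/L,\,k(M)\}\rfloor$. Among the first $n_j$ prompts, let $N_j^+$ count those whose first $t_j$ bits are all 1. Define $N_j^-$ likewise for 0.
4. Test each of the $2L$ counts against $\mathrm{Binomial}(n_j,1/(t_j+1))$, using the exact equal-tailed test at level $\alpha/(4L)$. Reject if any of these tests rejects.

## 5 Results

All proofs are in Appendix A.

### 5.1 Detecting a Known Substitute

**Theorem 5.1.** *Let $S(G)^2=\max_{1\le t\le M}k(t)D_t^2$. For all $m$, all $R$ and every monotone $G$,*
$$
\ell^*_{n,m,R}(G)\asymp\min\{1,\,1/S(G)\}.
$$
*The upper bound holds for every $G$. It is attained by bracketing a fixed set of prompts to a single depth.*

For $R=1$ and integer $m\le n$, inequality (1) below gives $S^2\asymp nD_m^2$. RUT's equal allocation is therefore optimal, up to constants, among one-round designs.

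### 5.2 Detecting an Unknown Substitute

**Theorem 5.2.** *The bracketing test $A$ is an $(n,m,R)$-auditor. For every monotone $G$,*
$$
\ell(A,G)\le C\sqrt{\ln n\,\ln\ln n}\ \ \ell^*_{n,m,R}(G).
$$

**Theorem 5.3.** *Fix an integer $R\ge2$ and $0\le\gamma<1/R$. There is $c=c(\alpha,R,\gamma)>0$ such that, for large $n$ and $1\le m\le n^\gamma$, every $(n,m,R)$-auditor $A$ has a monotone $G$ with*
$$
\ell(A,G)\ge c\sqrt{\ln n\,\ln\ln n}\ \ \ell^*_{n,m,R}(G).
$$

The factor $\ln n$ arises because the budget must be divided among that many depths before the data show which one matters. The factor $\ln\ln n$ pays for testing all of them.

### 5.3 Detecting Blatant Substitution

Call $G$ *blatant* if it is the point mass at 1. Let $\ell^*_n(G)=\inf_{m,R}\ell^*_{n,m,R}(G)$ be the optimal loss with an unlimited reference budget.

**Corollary 5.4.** *The blatant substitute has $\ell^*_{n,m,R}\asymp1/M$, and*
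$$
\sup_{G\text{ monotone}}\frac{\ell^*_{n,m,R}(G)}{\ell^*_n(G)}\asymp\frac nM .
$$
*This ratio stays bounded if and only if $m=\Omega(\Lambda_R(n))$.*

The Cramér–von Mises statistic cannot reach the loss $1/n$ at any budget.

**Proposition 5.5.** *Apply the Cramér–von Mises test with a critical value of at least 0.45 to $n\ge9$ independent ranks that are exactly uniform on honest responses. Its loss is at least $1/(5\sqrt n)$ against every substitute.*

The asymptotic 5% critical value is 0.461. At $n=100$, the expected statistic first exceeds it when ten responses are blatant, which is consistent with the reported AUCs near 0.9.

For comparison, bracket 100 prompts one bit at a time, and reject if one is still unbracketed after 4000 bits. The false-positive rate is at most $200/4001<0.05$. The AUC against a blatant substitute is at least $\int_0^1(1-(1-q)^{100})\,dq>0.99$. An honest prompt uses $1+\sum_{s=1}^{3999}\frac2{s+1}<17$ reference samples in expectation.

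### 5.4 Detecting Gaussian Score Shifts

**Corollary 5.6.** *Let scores be $N(0,1)$ under the reference and $N(\sqrt{2\rho\ln n},1)$ under the substitute, with $\rho>0$. Let $m=n^{o(1)}$, fix $R$, and put $\theta=R/(R+1)$, with $\theta=1$ for $R=\infty$. Then $\ell^*_{n,m,R}=n^{-\beta_R(\rho)+o(1)}$, where*
$$
\beta_R(\rho)=\begin{cases}\frac12+(2\theta-1)\rho,&\rho\le\frac1{4\theta},\\[2pt] \theta-(\sqrt\theta-\sqrt\rho)_+^2,&\rho>\frac1{4\theta}.\end{cases}
$$
*At rate $q=n^{-\beta}$, the bracketing test has power tending to 1 if $\beta<\beta_R(\rho)$. Every auditor has power at most $\alpha+o(1)$ if $\beta>\beta_R(\rho)$.*

One round gives exponent $1/2$ however large the shift is. The case $\theta=1$ is the Ingster–Donoho–Jin boundary.

### 5.5 Detecting Decoding Changes and Logit Noise

**Proposition 5.7.** *For one-token responses scored by log-rank, each of the following gives a monotone $G$:*

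- *a change of temperature;*
- *top-$k$ or top-$p$ truncation;*
- *additive logit noise that is exchangeable across tokens and independent across queries;*
- *the reordering attack of Zhu et al., drawn independently for each query.*

*So does their reparameterization attack, for responses of any fixed length with independent Zeta-distributed token ranks.*

## 6 Conclusion

The best AUC of a rank-based audit is governed by the moments of the substitute's rank and by the cost $\Lambda_R(t)$ of following one response to depth $t$. A second round of sampling already reduces the required budget per prompt from $n$ to $\sqrt n$, and it changes nothing that the provider sees.

**Limitations and Future Work.** We ran no experiments and did not optimize constants. The lower bounds concern auditors that use within-prompt ranks of a fixed score, and other uses of logits may do better. Monotonicity is an assumption for long responses from real models, although the test's validity does not need it. History-dependent routing is not covered. We have not determined the exact price of an unknown substitute outside the range of Theorem 5.3.

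## A Theoretical Analysis

Let $g$ be the density of the absolutely continuous part of $G$, and write $v(r)=\min\{r,1-r\}$ and $\Lambda=\Lambda_R$.

### A.1 Three Lemmas

**Lemma A.1.** *Let $G$ be monotone and $t\ge1$ an integer.*

*(a) $e_s\le Ce_t$ for all $s\ge t$.*

*(b) $\int_{1/(t+1)\le v\le1/t}(g-1)^2\,dr\le Ce_t$.*

*(c) The signed measure $G-U$ has total variation at most $C\sqrt{e_t}$ on $\{v\le1/t\}$.*

*Proof.* By symmetry, assume that the distribution function $F$ of $G$ is concave on $[0,1]$. Then $\Delta(r)=F(r)-r$ is concave and nonnegative. If $Y_t$ is the minimum of $t$ independent uniforms, then $\delta_t^-=\mathbb E\Delta(Y_t)$ and $\delta_t^+=-\mathbb E\Delta(1-Y_t)$.

Let $\phi(y)$ be either $\Delta(y)$ or $\Delta(1-y)$, and put $d_t=\mathbb E\phi(Y_t)\le\sqrt{e_t}$. For $u\le1/t$ and $y\in[\frac1{4t},\frac1{2t}]$, concavity and nonnegativity give $\phi(y)\ge\phi(u)/4$. The variable $Y_t$ lies in this interval with probability at least $1/8$. Hence
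$$
\sup_{u\le1/t}\phi(u)\le32d_t .
$$

Since $\phi(y)/y$ is nonincreasing, $\phi(y)\le32d_t(1+ty)$ for all $y$. As $\mathbb EY_s=1/(s+1)$, we get $d_s\le64d_t$ for $s\ge t$, proving (a).

For $y\le1/2$, concavity gives $|\phi'(y)|\le\phi(y)/y$. Part (b) follows because $\int_{1/(t+1)}^{1/t}y^{-2}dy=1$.

The variation of $\phi$ on $[0,1/t]$ is at most twice its supremum there, and the atom of $G$ has mass $\Delta(0)$. This proves (c). ∎

Part (a) implies, for integers $1\le s\le t$,
$$
te_t\le CD_t^2,\qquad D_t^2\le C(t/s)D_s^2. \tag{1}
$$

The function $\Lambda(t)=\int_0^t(1+s)^{1/R-1}ds$ is increasing and concave, and it lies between $\ln(t+1)$ and $t$. Thus $k(t)$ is nonincreasing, $tk(t)$ is nondecreasing, and $k(t)\Lambda(t)\le nm$. From $k(t)\ge n/t$ and $k(M+1)<M+1$ we obtain
$$
\lfloor\sqrt n\rfloor\le M\le k(M)\le4M. \tag{2}
$$
For $R\ge2$ and $a,t\ge1$, the integral formula gives $\Lambda(at)-\Lambda(t)\le2\sqrt a\,(1+t)^{1/R}$ and $\Lambda(t)\ge\frac12(1+t)^{1/R}$. Therefore
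$$
k(at)\ge k(t)/(5\sqrt a)\qquad(R\ge2). \tag{3}
$$

Given an auditor, let $Z_i$ consist of its seed and the bit streams of all prompts other than $i$. Keep $Z_i$ fixed and replace stream $i$ by all ones, or by all zeros. Let $\tau_i^+$ and $\tau_i^-$ be the numbers of bits then read from prompt $i$. Put
$$
\tau_i=\max\{\tau_i^+,\tau_i^-\},\qquad K_t=\sum_i\mathbb E_0\min\{1,\tau_i/t\}.
$$
The variable $\tau_i$ is a function of $Z_i$, so it is independent of stream $i$.

**Lemma A.2.** *(a) Under $P_0$, bracketing a prompt to depth $t$ uses at most $C\Lambda(t)$ bits in expectation.*

*(b) Every $(n,m,R)$-auditor satisfies $\sum_i\mathbb E_0\Lambda(\tau_i)\le2nm$, and $K_t\le2k(t)$ for all real $t\ge1$.*

*Proof.* (a) Round $j\ge2$ is reached with probability at most $2t^{-(j-1)/J}$, and round $j$ draws at most $2t^{j/J}$ bits. The expected cost is thus at most $4Jt^{1/J}$. If $J=\lceil\ln(t+1)\rceil$, this is at most $C\ln(t+1)$. Otherwise $J=R<\ln(t+1)$, and then $Rt^{1/R}\le\Lambda(t)/(1-e^{-1})$.

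(b) Fix $Z_i$. Let $0=a_0\le a_1\le\cdots$ be the cumulative numbers of bits read from prompt $i$ after each round of the all-ones run. With probability $1/(a_{j-1}+1)$, the true stream begins with $a_{j-1}$ ones. On that event, the true run also draws $a_j-a_{j-1}$ bits from prompt $i$ in round $j$. The conditional expected cost of this prompt is therefore at least
$$
\sum_j\Big(\frac{a_j+1}{a_{j-1}+1}-1\Big)\ge\Lambda(\tau_i^+).
$$
The last step is the AM–GM inequality for finite $R$, and $x-1\ge\ln x$ for $R=\infty$. The same bound holds for $\tau_i^-$. Summing over $i$ proves the first claim. The second follows from $K_t\le n$ and $\min\{1,\tau/t\}\le\Lambda(\tau)/\Lambda(t)$. ∎

**Lemma A.3.** *Let $G$ be monotone and $q\le1/2$. Let $1+x_i$ be the likelihood ratio, rate $q$ against rate 0, of the bit string read from prompt $i$.*

*(a) With $\psi(x)=x-\ln(1+x)$,*
$$
\mathrm{KL}(P_0\|P_q)=\sum_i\mathbb E_0\psi(x_i).
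$$

*(b) Let $\Psi\ge0$ be convex. If $\tau_i=0$ then $x_i=0$. If $\tau_i=\tau\ge1$ then*
$$
\mathbb E_0[\Psi(x_i)\mid Z_i]\le\sum_\pm\frac{\Psi\big(q(\tau+1)\delta_\tau^\pm\big)}{\tau+1}+\int_0^1\min\{1,\tau v\}\,\Psi\big(q(g-1)\big)\,dr .
$$

*Proof.* The streams are independent and the auditor's rule is the same under both laws. Hence the transcript has likelihood ratio $\prod_i(1+x_i)$. Given $Z_i$, the number of bits read from stream $i$ is a bounded stopping time, so $\mathbb E_0x_i=0$. This proves (a).

For (b), consider a more informative observation. It reports "+" if the first $\tau$ bits are all 1, and "−" if they are all 0. Otherwise it reports $r_i$ and the whole stream. Given $Z_i$, the string that the auditor reads is a function of this observation.

Each symbol has null probability $1/(\tau+1)$ and likelihood ratio $1+q(\tau+1)\delta_\tau^\pm$. In the remaining case, $r_i$ has null sub-density $1-r^\tau-(1-r)^\tau\le\min\{1,\tau v\}$, and the likelihood ratio is $1+q(g-1)$. An atom at an endpoint always produces a symbol. Conditional Jensen's inequality gives (b). ∎

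### A.2 Proof of Theorem 5.1

**Lower bound.** Let $q\le1/2$. We use $\psi(x)\le\min\{x^2,|x|\}$ for $x\ge-1/2$. Fix $Z_i$ with $\tau_i=\tau\ge1$, and write $I=\mathbb E_0[\psi(x_i)\mid Z_i]$. Apply Lemma A.3(b) with $\Psi=\psi$.

If $\tau\le M$, the symbols contribute at most $q^2(\tau+1)e_\tau\le Cq^2D_\tau^2$. If $\tau>M$, they contribute at most $Cq\sqrt{e_M}$ by Lemma A.1(a). In the integral, use $x^2$ and Lemma A.1(b) where $v\ge1/(M+1)$. Use $|x|$ and Lemma A.1(c) elsewhere. This gives
$$
I\le Cq^2W_\tau+Cq\sqrt{e_M}\min\{1,\tau/M\},\qquad W_\tau=\sum_{t\le M}e_t\min\{1,\tau/t\}. \tag{4}
$$

We claim that $W_\tau$ can be replaced in (4) by $S^2/k(\tau)$. For every integer $t\ge1$ we have $D^2_{\min\{t,M\}}\le S^2/k(t)$. For $R\ge2$, inequality (3) then gives
$$
W_\tau\le\sum_{j\ge0}2^{1-j}D^2_{\min\{2^j\tau,M\}}\le\sum_{j\ge0}2^{1-j}\,\frac{5\cdot2^{j/2}S^2}{k(\tau)}\le\frac{CS^2}{k(\tau)} .
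$$
For $R=1$ and $\tau>M$, we have $W_\tau=D_M^2\le S^2/k(\tau)$.

For $R=1$ and $\tau\le M$, we bound $I$ directly. The auditor reads exactly $\tau$ bits. Their sum is sufficient, and under $P_0$ it is uniform on $\{0,\dots,\tau\}$. Split $G-U$ at $v=1/(\tau+1)$, which splits $x_i/q$ into two terms. The central term has second moment at most $CD_\tau^2$, by Jensen's inequality and Lemma A.1(b). The endpoint part has total variation at most $C\sqrt{e_\tau}$, so its term has second moment at most $C(\tau+1)e_\tau\le CD_\tau^2$. Thus $I\le Cq^2D_\tau^2\le Cq^2S^2/k(\tau)$, and the claim holds in all cases.

Now sum over prompts. Since $1/k(\tau)\le1/n+\Lambda(\tau)/(nm)$, Lemma A.2(b) bounds the sum of the first terms by $Cq^2S^2$. By (1) and (2), $\sqrt{e_M}K_M\le Ck(M)D_M/\sqrt M\le CS$. Therefore
$$
\mathrm{KL}(P_0\|P_q)\le C(q^2S^2+qS). \tag{5}
$$
By Pinsker's inequality, the auditor accepts with probability at least $1/2$ whenever $q\le c\min\{1,1/S\}$. Integrating over these $q$ proves the lower bound.

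**Upper bound.** Assume $S>0$, and let $t$ attain its maximum. Bracket $k=\lfloor c_0k(t)\rfloor$ prompts to depth $t$, and reject if the budget would be exceeded. For small $c_0$ this has null probability at most $\alpha/2$, by Lemma A.2(a) and Markov's inequality. By (2), $k\asymp k(t)$ and $t\le Ck$.

Let $\xi_i\in\{0,1\}^{2t}$ list the indicators that the first $s$ bits of prompt $i$ are all 1, or all 0, for $s\le t$. Let $\delta$ list the corresponding $\delta_s^\pm$. Reject also if
$$
X=\frac1{\sqrt k\,D_t}\sum_{i\le k}\langle\delta,\xi_i-\mathbb E_0\xi_i\rangle>\sqrt{8/\alpha}.
$$
Under $P_q$, the mean of $X$ is $x=q\sqrt kD_t$.

The matrix $\mathbb E_q\xi_i\xi_i^\top$ has two diagonal blocks. Their $(s,s')$ entries are $\frac1{u+1}+q\delta^\pm_u$, where $u=\max\{s,s'\}$. The first part has operator norm at most 4 by the Schur test, because $\sum_{s'}(s')^{-1/2}/\max\{s,s'\}\le4s^{-1/2}$. The second has Frobenius norm at most $q\sqrt{2t}D_t\le Cx$. Hence $\mathrm{Var}_qX\le4+Cx$.

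At $q=0$, Chebyshev's inequality shows that the total level is at most $\alpha$. Each centered summand of $X$ is bounded by $\sqrt{2t/k}\le C$. Bernstein's inequality therefore gives $P_q(\text{accept})\le Ce^{-cx}$. Integrating yields a loss of at most $C/(\sqrt kD_t)\le C/S$. ∎

### A.3 Proof of Theorem 5.2

By Lemma A.2(a) and $k(t)\Lambda(t)\le nm$, the expected null cost is at most $Cc_0nm(1+\sum_ah_a/L)=2Cc_0nm$. For small $c_0$, step 2 therefore rejects with null probability at most $\alpha/2$. Step 4 contributes at most $\alpha/2$ by a union bound. For power, we may define the counts as if step 2 were absent, since that step only adds rejections.

Put $z=\ln(8L/\alpha)$ and $b_j=C(\sqrt{zn_j/t_j}+z)$. By Bernstein's inequality, the binomial test rejects whenever $N_j^\pm$ is at least $b_j$ away from its null mean. Under $P_q$, the mean moves by $y=qn_j|\delta^\pm_{t_j}|$ and the variance is at most $n_j/t_j+y$. A second application of Bernstein's inequality bounds the acceptance probability by $Ce^{-cy/b_j}$. Hence
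$$
P_q(\text{accept})\le Ce^{-cq/q_0},\qquad q_0=\min_{j,\pm}\frac{b_j}{n_j|\delta^\pm_{t_j}|}. \tag{6}
$$

Fix $t\le M$. Lemma A.1(a) gives $D_t^2\le C\sum_{t_j\le t}t_je_{t_j}$, so
$$
q_0^2D_t^2\le Cz\sum_{t_j\le t}\frac1{n_j}+Cz^2\sum_{t_j\le t}\frac{t_j}{n_j^2}.
$$
Level $a$ contributes at most $C2^aL/n$ to the first sum. Only levels with $2^a\le n/k(t)$ occur, so that sum is at most $CL/k(t)$. The second sum is at most $Ct/k(M)^2$. This is at most $C/k(t)$, since $tk(t)\le Mk(M)\le k(M)^2$. Maximizing over $t$ gives
$$
q_0^2S^2\le C(zL+z^2)\le C\ln n\,\ln\ln n. \tag{7}
$$
By (6), the loss is at most $\min\{1,Cq_0\}$. Theorem 5.1 completes the proof. ∎

### A.4 Proof of Theorem 5.3

In this proof, constants may also depend on $R$ and $\gamma$. In particular, $\Lambda(t)\asymp t^{1/R}$ for $t\ge1$.

**Candidates.** Put $\varepsilon=(1-\gamma R)/4$. Consider the $N\asymp\ln n$ powers of two in $[m^Rn^\varepsilon,m^Rn^{2\varepsilon}]$. For such $t$ and large $n$,
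$$
k(t)=nm/\Lambda(t)\ge cn^{1-\varepsilon}\ge n^{1-2\varepsilon}\ge t,
$$
so $t\le M$. Let $G_t$ be uniform on $[1-1/t,1]$. It has $\delta_s^+\ge1/4$ for $3\le s\le t/2$, so Theorem 5.1 gives
$$
\ell^*_{n,m,R}(G_t)\le C/\sqrt{tk(t)}. \tag{8}
$$

**Many depths receive little budget.** Since $0<1/R<1$, summing two geometric series over the candidates gives $\sum_t\Lambda(t)\min\{1,\tau/t\}\le C\Lambda(\tau)$. Lemma A.2(b) then yields $\sum_tK_t/k(t)\le C$. At least half of the candidates therefore satisfy
$$
K_t\le Ck(t)/N. \tag{9}
$$
Keep every $\lceil\sqrt N\rceil$-th of these. The resulting set $\mathcal T$ has size of order $\sqrt N$, and any two members have ratio at least $2^{\sqrt N}$.

Put $z=\ln N$. For $0<\eta\le1$, let $P^t$ be the law of the audit with substitute $G_t$ and rate
$$
q_t=\eta\sqrt{zN/(tk(t))}.
$$
Since $tk(t)\ge n$, we have $q_t\le1/2$ for large $n$. Let $x_{it}$ be the corresponding variable of Lemma A.3. Then
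$$
\mathbb E_0[x_{it}^2\mid Z_i]\le Cq_t^2\min\{\tau_i,t\}. \tag{10}
$$
For $\tau_i\le t$, this is Lemma A.3(b) with $\Psi(x)=x^2$. For $\tau_i>t$, it follows by revealing $r_i$, since $\int(g-1)^2\le t$. By (9), $\sum_i\mathbb E_0x_{it}^2\le C\eta^2z$ for $t\in\mathcal T$.

**The early rounds reveal almost nothing.** Let $H$ be the seed together with the transcript of the first $R-1$ rounds. Let $x'_{it}$ be the analogue of $x_{it}$ for $H$. Applying (10) and Lemma A.2(b) to these rounds gives
$$
\sum_i\mathbb E_0(x'_{it})^2\le\frac{Cq_t^2\,t\,nm}{\Lambda_{R-1}(t)}\le CzN\,t^{-1/(R(R-1))}\le n^{-c}. \tag{11}
$$
By Lemma A.3(a) and Pinsker's inequality, the laws of $H$ under $P^t$ and $P_0$ differ by $o(1)$ in total variation. Let $\tilde P^t$ draw $H$ from $P_0$ and the last round from $P^t(\cdot\mid H)$. Then $\tilde P^t$ is within $o(1)$ of $P^t$.

Given $H$, the last batch sizes are fixed and the prompts are independent. Thus
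$$
\mathcal L_t:=\frac{d\tilde P^t}{dP_0}=\prod_i(1+y_{it}),\qquad y_{it}=\frac{x_{it}-x'_{it}}{1+x'_{it}}.
$$
Here $\mathbb E_0[y_{it}\mid H]=0$ and $|y_{it}|\le2(|x_{it}|+|x'_{it}|)$. With $V_{st}=\sum_i\mathbb E_0[y_{is}y_{it}\mid H]$, we obtain
$$
\mathbb E_0[\mathcal L_s\mathcal L_t\mid H]\le e^{V_{st}},\qquad \mathbb E_0V_{tt}\le C\eta^2z+o(1).
$$

**Different depths are almost orthogonal.** Take $s<t$ in $\mathcal T$ and put $T=\sqrt{st}$. By (10) and $K_T\le2k(T)$,
$$
\sum_i\mathbb E_0[x_{it}^2;\ \tau_i\le T]\le Cq_t^2\,Tk(T)\le CzN\,(T/t)^{1-1/R},
$$
$$
\sum_i\mathbb E_0[x_{is}^2;\ \tau_i>T]\le Cq_s^2\,sk(T)\le CzN\,(s/T)^{1/R}.
$$
Both bounds are at most $2^{-c\sqrt N}$ for large $n$. Applying Cauchy–Schwarz separately on $\{\tau_i\le T\}$ and $\{\tau_i>T\}$ gives $\sum_i\mathbb E_0|x_{is}x_{it}|\le2^{-c\sqrt N}$, with a smaller $c$. The terms involving $x'$ are controlled by (11) and Cauchy–Schwarz. Hence $\mathbb E_0|V_{st}|\le2^{-c\sqrt N}$.

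**Second moment.** Let $E_t$ be the event that $V_{tt}\le z/4$ and $|V_{ss'}|\le0.1$ for all distinct $s,s'\in\mathcal T$. It depends only on $H$. By Markov's inequality, there is a constant $\eta_0>0$ such that $\tilde P^t(E_t^c)=P_0(E_t^c)\le0.1+o(1)$, uniformly over $\eta\le\eta_0$ and $t\in\mathcal T$.

The average $\bar{\mathcal L}=|\mathcal T|^{-1}\sum_t\mathcal L_t\mathbf 1_{E_t}$ satisfies
$$
\mathbb E_0\bar{\mathcal L}^2\le e^{0.1}+N^{1/4}/|\mathcal T|\le1.2
$$
for large $n$. By Cauchy–Schwarz,
$$
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}P^t(\text{reject})\le0.1+\sqrt{1.2\,\alpha}+o(1)\le\frac12 .
$$
The set $\mathcal T$ does not depend on $\eta$. Integrating over $\eta\in(0,\eta_0]$ therefore shows that some $t\in\mathcal T$ has
$$
\ell(A,G_t)\ge\frac{\eta_0}2\sqrt{\frac{zN}{tk(t)}} .
$$
Comparing with (8) proves the theorem, since $zN\asymp\ln n\,\ln\ln n$. ∎

### A.5 Remaining Proofs

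*Proof of Corollary 5.4.* The blatant substitute has $D_t^2\asymp t$. Hence $S^2\asymp Mk(M)\asymp M^2$ by (2), and its loss is of order $1/M$. An unlimited budget gives $M=n$, so the supremum is at least $cn/M$.

For any monotone $G$, Theorem 5.1 gives $\ell_n^*(G)\asymp\min\{1,1/(\sqrt nD_n)\}$. By (1), $S^2\ge MD_M^2\ge c(M/n)^2nD_n^2$, which gives the matching upper bound.

If $m\ge a\Lambda(n)$ with $0<a\le1$, then $k(n)\ge an$ and so $M\ge\lfloor an\rfloor$. Conversely, $M\ge an$ implies $m\ge M\Lambda(M)/n\ge a^2\Lambda(n)$ by concavity. The last column of Table 1 follows by solving $M\asymp k(M)$. ∎

*Proof of Proposition 5.5.* Write $f_r(u)=\mathbf 1\{r\le u\}-u$, so the statistic is $\omega^2=n^{-1}\|\sum_if_{r_i}\|_{L^2[0,1]}^2$. Always $\|f_r\|^2\le1/3$. For uniform $r$, we have $\mathbb Ef_r=0$ and $\mathbb E\|f_r\|^2=1/6$. Given that $K$ responses are substituted,
$$
\mathbb E[\omega^2\mid K]\le\frac{n-K}{6n}+\frac{K^2}{3n},
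$$
with equality for the blatant substitute. For $K\le\sqrt n/2$ this is at most $1/4$, so Markov's inequality gives acceptance probability at least $4/9$. When $q$ is uniform, $K$ is uniform on $\{0,\dots,n\}$. The loss is therefore at least $\frac49\cdot\frac{\sqrt n}{2(n+1)}\ge\frac1{5\sqrt n}$. ∎

*Proof of Corollary 5.6.* A Gaussian shift has a monotone likelihood ratio. The distribution function $F$ of $1-r$ is concave and increasing, so $\mathbb E_Gr^t=\mathbb EF(Y_t)\asymp F(1/(t+1))$. For $t=n^s$, the Gaussian tail estimate makes this $n^{-(\sqrt s-\sqrt\rho)_+^2+o(1)}$, uniformly over $s\in[0,1]$.

Since $|\delta_t^-|\le1/(t+1)$ and $\delta_1^+\to1/2$, we have $D_t^2\asymp\sum_{u\le t}(\mathbb E_Gr^u)^2$ for large $n$. Also $k(n^s)=n^{1-s/R+o(1)}$ and $M=n^{\theta+o(1)}$. Grouping depths dyadically, and using that $k$ is nonincreasing, gives
$$
\frac{\ln S^2}{\ln n}\to\max_{0\le s\le\theta}\Big\{1+\big(1-\tfrac1R\big)s-2(\sqrt s-\sqrt\rho)_+^2\Big\}.
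$$
The expression is concave in $s$, and it is maximized at $s=\min\{4\theta^2\rho,\theta\}$ with value $2\beta_R(\rho)$. Theorem 5.1 gives the loss. The two statements about power follow from (6)–(7) and from (5). ∎

*Proof of Proposition 5.7.* Fix a prompt. Let $p_1\ge p_2\ge\cdots$ be the reference probabilities, and let $p'_j$ be the substitute's probabilities averaged over its randomness. The rank density equals $p_j'/p_j$ on consecutive intervals of lengths $p_j$. It suffices to show that this ratio is monotone in $j$, in a direction that does not depend on the prompt.

For a temperature change, the ratio is proportional to a power of $p_j$. For truncation, it is a constant followed by zeros.

The reordering attack swaps the probabilities of the top token and a token drawn from $p$. The ratio is $\sum_lp_l^2/p_1\le1$ for $j=1$ and $1+p_1-p_j$ for $j\ge2$, so it is nondecreasing.

For exchangeable noise $\zeta$ and $j<l$, put $a=e^{\zeta_j}$, $b=e^{\zeta_l}$ and $w=\sum_{i\ne j,l}p_ie^{\zeta_i}$. Exchanging $a$ and $b$ gives
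$$
\frac{p_j'}{p_j}-\frac{p_l'}{p_l}=\mathbb E\frac{a-b}{p_ja+p_lb+w}=-\frac12\,\mathbb E\frac{(p_j-p_l)(a-b)^2}{(p_ja+p_lb+w)(p_jb+p_la+w)}\le0 .
$$

Finally, shift the Zeta exponent by $\epsilon$. A response with token ranks $j_1,\dots,j_d$ then has likelihood ratio proportional to $\exp(-\epsilon\sum_i\ln j_i)$, which is a monotone function of its log-rank score. ∎
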